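\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DLap}{\mathbf{DLap}}
\newcommand{\Polya}{\mathbf{Polya}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\SIM}{\mathsf{SIM}}
\newcommand{\POST}{\mathsf{POST}}
\newcommand{\Enc}{\mathsf{Enc}}

\title{Pure Differential Privacy from Clipped Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheu and Yan proved that users with values in $[0,1]$ can estimate their sum through a shuffler with error $O(1/\eps)$ under pure $\eps$-differential privacy, even when half of them are corrupt. Their analysis takes several pages of casework. Ghazi, Kumar, and Manurangsi later reached the same error by a shorter route. We give a protocol whose privacy follows from one change of variables. Each user shifts two message counts by a common discrete Laplace variable and clips each count at zero. We also give a short proof of Cheu and Yan's result that a shuffler implements a relaxed aggregator. This recovers their theorem with fixed-length messages and the same asymptotic communication.
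\end{abstract}

\section{Introduction}

Suppose each of $n$ users holds a number in $[0,1]$ and an analyzer wants the total. A trusted curator can release it under $\eps$-differential privacy with error $O(1/\eps)$ \cite{DMNS06}. If every user's report must be private on its own, the error grows like $\sqrt n$ \cite{BNO08,CSS12}. The shuffle model \cite{Bittau17,CSU19} lies between these extremes: users trust an intermediary to permute their messages before the analyzer sees them.

Balle, Bell, Gasc\'on, and Nissim \cite{BBGN19} obtained error $O(1/\eps)$ in this model under approximate differential privacy. Ghazi et al.\ \cite{GGK20} obtained pure differential privacy with error $\tilde O(1/\eps^{3/2})$. The main theorem of Cheu and Yan \cite{CY21} gives pure privacy and error $O(1/\eps)$ together. Its privacy guarantee is also \emph{robust}, meaning that it survives the corruption of half the users.

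The obstacle to pure privacy lies at the edge of the support. Nobody can send a negative number of messages, so an unusually low count can rule out an input altogether. Cheu and Yan, and later Ghazi, Kumar, and Manurangsi \cite{GKM24}, mix in a rare behavior that ignores the input. They then estimate whether it supplies enough mass near the edge. We ask:
\begin{quote}
Can the theorem be proved without any estimate at the edge of the support?
\end{quote}

\paragraph{Our Contributions.}
It can. Write $[a]_+:=\max(a,0)$. A user whose rounded value is $\phi$ draws a discrete Laplace variable $U$ with a large mean. Apart from noise, the user sends $[U+\phi]_+$ copies of $+1$ and $[U]_+$ copies of $-1$. Because $U$ ranges over all integers, it can always be shifted. The privacy proof needs to know only that clipping is monotone and $1$-Lipschitz. The result is Theorem~\ref{thm:main}, which gives robust pure privacy for real inputs, expected error $O(1/\eps)$, and the tail bound of \cite{CY21}. Sections~\ref{sec:prelim} and~\ref{sec:main} contain the whole proof.

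That protocol sends a random number of messages, as does the one in \cite{GKM24}. Cheu and Yan's construction has two further features: its messages have a fixed length, and it passes through a general-purpose \emph{relaxed aggregator}. Sections~\ref{sec:agg} and~\ref{sec:sums} recover both, independently of Section~\ref{sec:main}. We replace one distribution in their encoder by the uniform distribution, after which a single coupling takes the place of their convolution estimates. We do not revisit their results on uniformity testing or on the impossibility of perfect security.

\subsection{Prior Work}

\begin{table}[h]
\centering
\begin{tabular}{lll}
Source & Error & Messages per user (constant $\eps$)\\ \hline
\cite{GGK20} & $\tilde O(1/\eps^{3/2})$ & $O(\log^3 n)$, fixed\\
\cite{CY21} & $O(1/\eps)$ & $\tilde O(n^{5/2})$, fixed\\
\cite{GKM24} & $O(1/\eps)$ & $O(\log^3 n)$, in expectation\\
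Thm.~\ref{thm:main} & $O(1/\eps)$ & $O(\sqrt n\log n)$, in expectation\\
Cor.~\ref{cor:fixed} & $O(1/\eps)$ & $\tilde O(n^{5/2})$, fixed\\ \hline
\end{tabular}
\caption{Shuffle protocols for sums of $[0,1]$ values under pure differential privacy.}
\end{table}

The simplest earlier proof we know, and the closest to Section~\ref{sec:main}, is that of Ghazi, Kumar, and Manurangsi \cite{GKM24}. It builds on a protocol of Ghazi, Kumar, Manurangsi, and Pagh \cite{GKMP20}, in which users send $\pm1$ messages, divisible noise, and cancelling pairs. We keep that template. We also keep the observation from \cite{GKM24} that geometric noise hides a change of input in one direction, while cancelling pairs are needed for the other.

To handle the edge, \cite{GKM24} combines a fixed padding, a small probability of withholding the padded input, and a Poisson flood of pairs. An inequality among three Poisson masses ties these devices together (Lemma~10 of the arXiv version). This gives a protocol for bits. Real inputs then need the reduction of \cite{GGK20}, which runs one instance per binary digit and splits the privacy budget. Our clipped shift replaces the three devices, the inequality, and the reduction. For real inputs, the price is more communication than in \cite{GKM24}.

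Several other ingredients are borrowed. The rounding and noise in Section~\ref{sec:noise} come from \cite{BBGN19,CY21} and rest on the divisibility of discrete Laplace noise \cite{GX17}. Clipped Laplace variables set the amount of cover traffic in the Vuvuzela system \cite{HLZZ15}, where they give approximate privacy. In Section~\ref{sec:agg}, the unary encoding, the truncated Laplace distribution, and the simulator are Cheu and Yan's, and the hybrids go back to Ishai et al.\ \cite{IKOS06}. Removing an additive privacy error by mixing with the uniform distribution is folklore in the central model; see \cite{BV18} and \cite[Lemma~3.2]{HC22}. Section~\ref{sec:sums} is Cheu and Yan's reduction, included for completeness.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$. Write $X\approx_\eps Y$ if, for every event $F$,
\[
e^{-\eps}\Pr[Y\in F]\le\Pr[X\in F]\le e^{\eps}\Pr[Y\in F].
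\]
In the language of \cite{CY21}, the log-likelihood-ratio distance is at most $\eps$. For discrete variables it suffices to check single points. Three rules follow directly from the definition.
\begin{itemize}
\item \emph{Chaining:} if $X\approx_\eps Y$ and $Y\approx_{\eps'}Z$, then $X\approx_{\eps+\eps'}Z$.
\item \emph{Post-processing:} applying the same randomized map to both sides preserves $\approx_\eps$.
\item \emph{Mixing:} if $X_\omega\approx_\eps Y_\omega$ for every $\omega$, then the same holds for a random $\omega$.
\end{itemize}

For $\mu\in\Z$ and $\lambda\in(0,1)$, the distribution $\DLap(\mu,\lambda)$ gives each $u\in\Z$ mass proportional to $\lambda^{|u-\mu|}$. For $r\ge0$, the negative binomial distribution $\Polya(r,\lambda)$ on $\Z_{\ge0}$ has generating function $\big(\frac{1-\lambda}{1-\lambda z}\big)^r$. Adding independent samples therefore adds their parameters $r$. The case $r=1$ is the \emph{geometric} distribution, with mass $(1-\lambda)\lambda^k$ at $k$.

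\subsection{The Secure Intermediary Model}

We use the definitions of \cite{CY21}. In a protocol, user $i$ randomizes the datum $x_i$ and hands the result $y_i$ to an intermediary $I$. The analyzer computes its answer from $I(\vec y)$. An \emph{attack} $T=(C,W)$ names a set $C$ of corrupt users and fixes the messages $W$ that they send, if any. The adversary sees $T$, the data of $C$, and $I(\vec y)$. Only the last of these depends on honest users' data.

\begin{defn}
A protocol is \emph{$\eps$-robustly differentially private} if $I(\vec y)\approx_\eps I(\vec y\,')$ whenever $\vec y$ and $\vec y\,'$ arise under the same attack with $|C|\le n/2$, from inputs that differ only at one user outside $C$.
\end{defn}

Accuracy is measured in the absence of an attack. The \emph{shuffler} $S$ outputs all submitted messages in uniformly random order. The \emph{aggregator} $\Sigma_m$ takes values in $\Z_m=\{0,\dots,m-1\}$ and outputs their sum modulo $m$. The number of participating users is public.

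\subsection{Rounding and Noise}\label{sec:noise}

Given $\eps\in(0,1)$, put $g:=\lceil\eps\sqrt n\rceil$ and $\lambda:=e^{-\eps/g}$. In both of our summation protocols, user $i$ begins by sampling independently
\begin{equation}\label{eq:sample}
\phi_i\sim\lfloor gx_i\rfloor+\mathbf{Ber}(gx_i-\lfloor gx_i\rfloor),
\qquad \eta_i^+,\eta_i^-\sim\Polya(2/n,\lambda).
\end{equation}
Thus $\phi_i\in\{0,\dots,g\}$ and $\E\phi_i=gx_i$. Additivity of the P\'olya parameter gives the following.

\begin{fact}\label{fact:noise}
Over any set of at least $n/2$ users, $(\sum\eta_i^+,\sum\eta_i^-)$ is distributed as a pair $(G^+,G^-)$ of independent geometric variables plus an independent remainder.
\end{fact}

Let $\eta:=\sum_{i=1}^n(\eta_i^+-\eta_i^-)$. Both analyzers aim to output $Z:=(\sum_i\phi_i+\eta)/g$.

\begin{clm}\label{clm:acc}
Fix $q\in(0,1)$ and let $s=\ln(2/q)$. With probability at least $1-3q$, both $|\eta|<2gs/\eps$ and $|Z-\sum x_i|\le3s/\eps$. Moreover, $\E|Z-\sum x_i|\le12/\eps$.
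\end{clm}

\begin{proof}
The noise $\eta$ is distributed as $G_1+G_2-G_3-G_4$ with each $G_j$ geometric, and $\Pr[G_j\ge gs/\eps]\le\lambda^{gs/\eps}=q/2$. Each $\phi_i/g$ has mean $x_i$ and lies in an interval of length $1/g$. Since $s>1/2$, Hoeffding's inequality gives
\[
\Pr\Big[\big|\textstyle\sum\phi_i/g-\sum x_i\big|>s/\eps\Big]\le2e^{-2s^2g^2/(\eps^2n)}\le2e^{-2s^2}\le q.
\]
A union bound proves the first statement. So the error exceeds $3s/\eps$ with probability at most $6e^{-s}$ for every $s>\ln2$. Integrating, its mean is at most $(3/\eps)(\ln2+3)\le12/\eps$.
\end{proof}

\section{Pure DP Sums from Clipped Counts}\label{sec:main}

\subsection{Setup and Intuition}

All messages in this section are $+1$ or $-1$, so the shuffler reveals just two counts.

\paragraph{A First Attempt.}
Let user $i$ send $\phi_i+\eta_i^+$ copies of $+1$ and $\eta_i^-$ copies of $-1$. Whatever the adversary sees, a \emph{smaller} $\phi_i$ could explain it, because extra noise makes up the difference. A larger $\phi_i$ sometimes could not.

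Now let the user add a random number $U_i\ge0$ of cancelling pairs $(+1,-1)$. Raising $\phi_i$ while removing equally many pairs leaves the count of $+1$ unchanged and lowers the count of $-1$. Extra noise can again make up the difference. This explanation fails only when there are too few pairs to remove.

\paragraph{Correcting the Attempt.}
We let $U_i$ go negative and clip the two counts separately. Then $U_i$ can always be lowered, and lowering it never raises a count.

\begin{alg}[Summation with a shuffler; parameters $\mu,\hat\lambda$]\label{alg:main}
User $i$ samples $\phi_i,\eta_i^+,\eta_i^-$ as in \eqref{eq:sample} and, independently, $U_i\sim\DLap(\mu,\hat\lambda)$. The user sends
\[
[U_i+\phi_i]_++\eta_i^+\ \text{ copies of }{+1}
\qquad\text{and}\qquad
[U_i]_++\eta_i^-\ \text{ copies of }{-1}.
\]
The analyzer adds up the shuffled messages and divides by $g$.
\end{alg}

\subsection{Rigorous Analysis}

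\begin{thm}\label{thm:main}
Fix $\eps,\hat\eps,\hat q\in(0,1)$. Set $\hat\lambda=e^{-\hat\eps/g}$ and $\mu=\lceil(g/\hat\eps)\ln(n/\hat q)\rceil$. Then Algorithm~\ref{alg:main} is $(\eps+\hat\eps)$-robustly differentially private. On every $\vec x\in[0,1]^n$, its expected absolute error is at most $12/\eps+\hat q$. For every $q\in(0,1)$, the error is at most $\frac3\eps\ln\frac2q$ with probability at least $1-(\hat q+3q)$.
\end{thm}

Giving half of the privacy budget to each of $\eps$ and $\hat\eps$ yields pure $\eps$-differential privacy with error $O(1/\eps)$.

\begin{proof}
\underline{Robust Privacy}: Fix an attack with $|C|\le n/2$ and two inputs that differ at an honest user $i$. The shuffler's output is a post-processing of the honest users' two total counts. By Fact~\ref{fact:noise}, this pair of counts is distributed as $M(\phi_i)$ plus an independent vector whose law does not involve $x_i$, where
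\[
M(\phi):=f(\phi,U_i)+(G^+,G^-),\qquad f(\phi,u):=\big([u+\phi]_+,\,[u]_+\big).
\]
By post-processing, and by mixing over the roundings of user $i$'s two values, it suffices to show that $M(\phi)\approx_{\eps+\hat\eps}M(\phi')$ for all $\phi,\phi'\in\{0,\dots,g\}$.

Substitute $u':=u-[\phi'-\phi]_+$, a translation of $\Z$ by at most $g$. Then
\[
f(\phi,u)-f(\phi',u')=
\begin{cases}
\big([u+\phi]_+-[u+\phi']_+,\ 0\big)&\text{if }\phi'\le\phi,\\[2pt]
\big(0,\ [u]_+-[u']_+\big)&\text{if }\phi'>\phi.
\end{cases}
\]
Clipping is nondecreasing and $1$-Lipschitz, so this vector $j$ has one coordinate zero and the other in $\{0,\dots,g\}$. The mass function $\Gamma(a,b)$ of $(G^+,G^-)$ equals $(1-\lambda)^2\lambda^{a+b}$ for $a,b\ge0$ and vanishes elsewhere. Hence $\Gamma(w)\le\lambda^{-g}\Gamma(w+j)=e^\eps\,\Gamma(w+j)$ for every $w\in\Z^2$. Also, $\Pr[U_i=u]\le e^{\hat\eps}\Pr[U_i=u']$. So for every $v\in\Z^2$,
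\begin{align*}
\Pr[M(\phi)=v]&=\sum_{u\in\Z}\Pr[U_i=u]\;\Gamma\big(v-f(\phi,u)\big)\\
&\le e^{\eps+\hat\eps}\sum_{u'\in\Z}\Pr[U_i=u']\;\Gamma\big(v-f(\phi',u')\big)
=e^{\eps+\hat\eps}\Pr[M(\phi')=v].
\end{align*}
Exchanging $\phi$ and $\phi'$ gives the reverse inequality.

\medskip
\underline{Accuracy}: The difference $[U_i+\phi_i]_+-[U_i]_+$ lies in $[0,\phi_i]$ and equals $\phi_i$ when $U_i\ge0$. So the output differs from $Z$ by at most the number $N$ of users with $U_i<0$. We have $\Pr[U_i<0]=\hat\lambda^{\mu+1}/(1+\hat\lambda)\le\hat q/n$, and thus $\Pr[N>0]\le\E N\le\hat q$. Both error bounds now follow from Claim~\ref{clm:acc}.
\end{proof}

\paragraph{Communication.}
Take $\hat\eps=\eps$ and $\hat q=1/n$. A user sends at most $g+2\E|U_i|+2\E\eta_i^+=O((g/\eps)\log n)$ one-bit messages in expectation. Binary data need no rounding, so there we may take $g=1$. The bound becomes $O((\log n)/\eps)$, which matches the counting protocol of \cite{GKM24}.

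\section{A Relaxed Aggregator from Uniform Mixing}\label{sec:agg}

We turn to the intermediate result of \cite{CY21}, which concerns the following notion.

\begin{defn}
An intermediary $I$ is an \emph{$(\eps,q)$-relaxation} of a functionality $F$ if there are algorithms $\POST$ and $\SIM$ with two properties on every input $\vec y$. First, $\POST(I(\vec y))$ is within statistical distance $q$ of $F(\vec y)$. Second, $I(\vec y)\approx_\eps\SIM(F(\vec y))$.
\end{defn}

\subsection{Setup and Intuition}

A user encodes $x\in\Z_m$ as a bit vector with $x+mH$ ones, for a random $H$. The total number of ones has the correct residue. With two users, it can leak one more thing about the inputs: whether adding them produced a carry. A truncated Laplace variable $H$ hides the carry up to an additive error that is exponentially small in the length of the vector. If each user occasionally sends a uniformly random count, then every possible total has inverse-polynomial probability, which absorbs that error.

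The parameters are $\kappa,p\in(0,1)$ and an even integer $t>0$. Let $d:=mt+m-1$. Let $\bD$ be the distribution on $\{0,\dots,t\}$ with $\bD[h]\propto e^{-\kappa|h-t/2|}$.

\begin{alg}[The encoder $\Enc$ on input $x\in\Z_m$]
With probability $1-p$, set $L=x$ and draw $H\sim\bD$. Otherwise take the \emph{uniform branch}: draw $L\in\Z_m$ and $H\in\{0,\dots,t\}$ independently and uniformly. Output $d$ bits, of which exactly $K(x):=L+mH$ are ones.
\end{alg}

In the uniform branch, $K(x)$ is uniform on $\{0,\dots,d\}$. Cheu and Yan use a mirrored Laplace distribution for $H$ in that branch.

\subsection{Rigorous Analysis}

\begin{thm}\label{thm:agg}
Fix $m\ge2$ and $\hat\eps,\hat q\in(0,1)$. There are parameters $\kappa,p,t$ with $d=O\big(\frac{mn}{\hat\eps}\log\frac{mn}{\hat\eps\hat q}\big)$ such that the following holds for every $(\eps_0,q_0)$-relaxation $I$ of the shuffler on $d$-bit vectors. The composition $I\circ\Enc^n$ is an $(\eps_0+\hat\eps,\,q_0+\hat q)$-relaxation of $\Sigma_m$. Moreover, for every attack $T=(C,W)$ in which corrupt users submit their vectors directly to $I$, there is a simulator $\SIM_T$ such that, on all inputs,
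\[
I(\vec y)\approx_{\eps_0+\hat\eps}\SIM_T\Big(\sum_{i\notin C}x_i\bmod m\Big).
\]
\end{thm}

\begin{proof}
Set $p=\hat q/n$ and $\kappa=\hat\eps/(2n)$. Choose an even $t$ with
\begin{equation}\label{eq:t}
\delta:=e^{-\kappa t/2}\le\kappa\Big(\frac{p}{m(t+1)}\Big)^2 .
\end{equation}
The left side decays exponentially in $t$ and the right side quadratically, so some $t=O\big(\frac1\kappa\log\frac m{\kappa p}\big)$ works. This gives the bound on $d$.

\medskip
\underline{Correctness}: Except with probability $np=\hat q$, nobody takes the uniform branch, and then the number of ones is congruent to $\sum x_i$. Reading this number from $\POST(I(\vec y))$ adds at most $q_0$ to the failure probability.

\medskip
\underline{Security for two users}: Suppose $x_1+x_2\equiv x_1'+x_2'\pmod m$. Let $V=K(x_1)+K(x_2)$ and $V'=K(x_1')+K(x_2')$, each a sum of independent terms. We show that $V\approx_{2\kappa}V'$.

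Adjacent masses in the support of $\bD$ are within a factor $e^\kappa$, and each endpoint has mass at most $\delta$. Hence
\begin{equation}\label{eq:shift}
\bD[h]\le e^\kappa\,\bD[h']+\delta\qquad\text{for all integers $h,h'$ with }|h-h'|\le1.
\end{equation}
We claim that, for every $z$,
\begin{equation}\label{eq:approx}
\Pr[V=z]\le e^\kappa\Pr[V'=z]+\delta.
\end{equation}
It is enough to prove this conditionally on the two users' branches, whose probabilities do not depend on the inputs. If both branches are uniform, then $V$ and $V'$ have the same law. Otherwise, say that user 1's branch is not uniform. Couple user 2's choices on the two inputs by
\[
H_2'=H_2,\qquad L_2'=(L_2+x_1-x_1')\bmod m.
\]
This is valid in either branch, since it sends $x_2$ to $x_2'$ and a uniform residue to a uniform residue. The integers $x_1+L_2$ and $x_1'+L_2'$ are congruent and lie in $[0,2m-2]$, so they differ by $0$ or $\pm m$. Given $(L_2,H_2)$, either neither total can be congruent to $z$, or the events $V=z$ and $V'=z$ have probabilities $\bD[h]$ and $\bD[h']$ with $|h-h'|\le1$. Averaging \eqref{eq:shift} proves \eqref{eq:approx}.

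Both totals lie in $\{0,\dots,2d\}$. Two uniform branches can produce any $z$ in this range, so $\Pr[V'=z]\ge(p/(d+1))^2\ge\delta/\kappa$ by \eqref{eq:t}. Therefore
\[
\Pr[V=z]\le(e^\kappa+\kappa)\Pr[V'=z]\le e^{2\kappa}\Pr[V'=z].
\]
By symmetry, $V\approx_{2\kappa}V'$.

\medskip
\underline{Security for all users}: Number the honest users $1,\dots,k$, and let $a$ be the sum of their inputs modulo $m$. For $j=2,\dots,k$ in turn, replace $(x_1,x_j)$ by $((x_1+x_j)\bmod m,\,0)$. This ends at $(a,0,\dots,0)$. Adding the other users' counts is post-processing, so each step changes the honest total by at most $2\kappa$ in the sense of $\approx$. All steps together cost at most $2\kappa n=\hat\eps$.

Let $\vec y\,^*$ consist of $W$ and fresh encodings of $(a,0,\dots,0)$. For a fixed attack, the output of $S$ is a post-processing of the honest total. Writing $\SIM$ for the simulator of $I$, we obtain
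\[
I(\vec y)\approx_{\eps_0}\SIM(S(\vec y))\approx_{\hat\eps}\SIM(S(\vec y\,^*)).
\]
The right side can be sampled from $T$ and $a$, and we take it as $\SIM_T(a)$. The case $C=\emptyset$ is the security required of a relaxation.
\end{proof}

\section{Pure DP Sums from a Relaxed Aggregator}\label{sec:sums}

The next protocol is the one in Section 4 of \cite{CY21}.

\begin{alg}[Summation with an aggregator $I$; parameters $\tau$ and $m=ng+4\tau$]\label{alg:mod}
User $i$ samples as in \eqref{eq:sample} and submits $y_i=(\phi_i+\eta_i^+-\eta_i^-)\bmod m$. The analyzer finds the integer in $(-2\tau,\,ng+2\tau]$ congruent to $\POST(I(\vec y))$ and divides it by $g$.
\end{alg}

\begin{thm}\label{thm:mod}
Fix $\eps,q\in(0,1)$ and set $\tau=\lceil(g/\eps)\ln(2/q)\rceil$. If $I$ is an $(\hat\eps,\hat q)$-relaxation of $\Sigma_m$, then Algorithm~\ref{alg:mod} is $(2\hat\eps+\eps)$-robustly differentially private. Its error is at most $\frac3\eps\ln\frac2q$ with probability at least $1-(\hat q+3q)$.
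\end{thm}

\begin{proof}
\underline{Robust Privacy}: Fix an attack $T$ with $|C|\le n/2$ and two inputs that differ at an honest user $i$. Let $a$ and $a'$ be the corresponding sums of honest submissions modulo $m$. By Fact~\ref{fact:noise}, $a$ is a post-processing of $\phi_i+G^+-G^-$. The mass of $G^+-G^-$ at $k$ is $\sum_{j\ge0}(1-\lambda)^2\lambda^{2j+|k|}\propto\lambda^{|k|}$, and $\phi_i$ changes by at most $g$. Hence $a\approx_\eps a'$. Let $\SIM_T$ add the corrupt submissions to its argument modulo $m$ and then run the simulator of $I$. Then
\[
I(\vec y)\approx_{\hat\eps}\SIM_T(a)\approx_\eps\SIM_T(a')\approx_{\hat\eps}I(\vec y\,').
\]

\underline{Accuracy}: Except with probability $\hat q+3q$, the residue is recovered correctly and the event of Claim~\ref{clm:acc} holds. Then $|\eta|<2\tau$, so $\sum\phi_i+\eta$ lies in the analyzer's interval and the output is $Z$.
\end{proof}

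\begin{coro}\label{cor:fixed}
For every $\eps\in(0,1)$, there is an $\eps$-robustly differentially private shuffle protocol for sums of $[0,1]$ values that has expected error $O(1/\eps)$ and in which each user sends a fixed number of bits. For constant $\eps$, this number is $\tilde O(n^{5/2})$.
\end{coro}

\begin{proof}
Run Algorithm~\ref{alg:mod} with $I=S\circ\Enc^n$, taking $\hat\eps=\eps$ and $q=\hat q=1/(2n)$. Theorem~\ref{thm:agg} supplies $\SIM_T$ even when corrupt users bypass $\Enc$, so the preceding proof gives $3\eps$-robust privacy. The output equals $Z$ except with probability $2/n$, and its error never exceeds $n+2\tau/g$. The expected error is thus at most $12/\eps+(2/n)(n+2\tau/g)=O(1/\eps)$. For constant $\eps$ we have $m=O(n^{3/2})$ and $d=\tilde O(mn)$. Finally, replace $\eps$ by $\eps/3$.
\end{proof}

\section{Conclusion and Open Questions}

Once the number of cancelling pairs may be negative before clipping, pure privacy for shuffled sums follows by translating one variable. When the message length must be fixed, a rare uniform count is enough to cover the edge of the support.

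Two questions about communication are not settled by these arguments. Section~\ref{sec:main} relies on unbounded noise, so it does not answer the question of \cite{GKM24}: is optimal counting possible with $O((\log n)/\eps)$ messages per user in the worst case? The encoder of Section~\ref{sec:agg} still has length $\tilde O(mn/\hat\eps)$, and Cheu and Yan ask whether a relaxed aggregator can be more efficient than that.

\end{document}
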